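# Sharp deficiency bounds for the index of a possibly truncated Pareto tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without truncation, the truncated Pareto estimator of the tail index has the same limit law as Hill's estimator, which suggests that allowing for truncation is free. We determine what it costs and how far the cost can be lowered. The estimators use the $k+1$ largest of $n$ observations, and the loss is the squared relative error, capped at one. We assume that the parent tail is Pareto up to a relative error $O(1/k)$ and that the odds of the truncated mass are $O(k/n)$. Relative to an observer who knows the truncation point, the truncated Pareto estimator then has asymptotic deficiency $2\log^2k$, both without truncation and in the worst case. For $a\ge1$, any estimator with asymptotic deficiency at most $2e^{-a}\log^2k$ without truncation, uniformly over scales and an interval of indices, has asymptotic deficiency at least $\{1+(a-1)^2\}\log^2k$ in the worst case. Soft thresholding of the estimated truncated mass attains both values. The minimax deficiency is $\log^2k-(2^{4/3}\zeta+o(1))\log^{4/3}k$, where $-\zeta$ is the largest zero of the Airy function.

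## 1 Introduction

Let $W$ be a positive random variable with continuous distribution function $F_W$ and tail quantile function
$$U_W(y)=F_W^{\leftarrow}(1-1/y)=y^{1/\alpha}\ell_U(y),\qquad y>1.$$
It is of Pareto type when $\ell_U$ is slowly varying, and strict Pareto when $\ell_U$ is a constant $\tau$. We observe $n$ independent copies of $W$ conditioned on $W<T$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. The point $T\le\infty$ is unknown, and $D_T=(1-F_W(T))/F_W(T)$ denotes the odds of the truncated mass. Put
$$H=\frac1k\sum_{j=1}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad M=\log\frac{X_{n,n}}{X_{n-k,n}}.$$
For $T=\infty$ the classical estimator of $\alpha$ is $1/H$ (Hill, 1975). Aban, Meerschaert and Panorska (2006) allowed for truncation through the root $\hat\alpha^T$ of
$$H=\frac1{\hat\alpha^T}-\frac{M}{e^{\hat\alpha^TM}-1}.\tag{1}$$

Beirlant, Fraga Alves and Gomes (2016) studied this estimator when $T$ grows with $n$. They distinguished rough truncation, where $k/(nD_T)\to\kappa\in(0,\infty)$, from light truncation, where $k/(nD_T)\to\infty$. Their Theorem 1 and Remark 1 show that under sufficiently light truncation $\hat\alpha^T$ has the limit law of Hill's estimator, and they conclude that it remains competitive for unbounded data. Beirlant, Fraga Alves and Reynkens (2017) reached a similar conclusion for generalized Pareto fitting.

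These comparisons concern the leading term of the error. So do the lower bounds for untruncated tails of Hall and Welsh (1984) and Drees (2001). Estimators with the same leading term can be compared through their *deficiency*, the number of additional observations needed to match a reference estimator (Hodges and Lehmann, 1970). The closest earlier work is that of Akahira (2016, 2017), who compared likelihood estimators in this way for truncated exponential families, including the Pareto family. There the truncation point is fixed, the deficiency is bounded, and the possibility of no truncation plays no part.

Here we let $T$ range over rough, light and absent truncation at once, and bound the deficiency of every estimator based on the $k+1$ largest observations. For tails that are Pareto up to a relative error $O(1/k)$, we obtain the exact asymptotic trade-off between the deficiency at $T=\infty$ and the worst-case deficiency. The estimator $\hat\alpha^T$ is not optimal: an explicit correction divides the first quantity by $e$ and the second by $2$.

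Trade-offs of this kind go back to Hodges and Lehmann (1952) and Bickel (1983). In Gaussian versions of the problem, soft thresholding is only approximately optimal and optimal rules are computed numerically; see Armstrong, Kline and Sun (2024). In the present problem it is asymptotically exactly optimal. Our lower bounds use a weighted van Trees inequality (Gill and Levit, 1995), a least favourable density of the type introduced by Huber (1964), and Levit's (1980) link between second order minimaxity and eigenvalue problems.

Section 2 specifies the model and the deficiency, and Section 3 introduces the estimators. The results are stated in Section 4 and proved in the supplementary material.

## 2 Deficiency under rough and light truncation

Throughout, $k\to\infty$ and $n=n_k>k$. An *estimator* is a measurable function of $X_{n-k,n},\dots,X_{n,n}$. The choice $k=n-1$ is allowed.

Fix $K>0$, $B\ge0$ and $0<\alpha_1<\alpha_2$. We measure truncation by
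$$d=nD_T\in[0,Kk].$$
Thus $d=0$ means no truncation, $d=o(k)$ light truncation, and $d\asymp k$ rough truncation. Let $\mathcal F$ be the class of continuous parents with $\alpha\in[\alpha_1,\alpha_2]$ and
$$|\log\ell_U(y)-\log\ell_U(y')|\le\frac Bk\qquad\text{for all } y,y'>\max\Big\{1,\frac{n}{(K+2)k}\Big\}.\tag{2}$$

Strict Pareto parents of every scale satisfy (2). Beirlant et al. (2016) assume the second order condition
$$\frac{1}{b(y)}\log\frac{\ell_U(ty)}{\ell_U(y)}\to\frac{t^\rho-1}{\rho}\quad(y\to\infty),\qquad\rho<0.$$
It implies that $\log\ell_U(y)$ differs from its limit by $O(|b(y)|)$ (de Haan and Ferreira, 2006, Theorem B.2.2). It therefore gives (2), for some $B$, when $k/n\to0$ and $k\,b(n/k)=O(1)$.

This is more restrictive than the usual requirement $\sqrt k\,b(n/k)=O(1)$. Its purpose is to isolate the effect of truncation, since a bias of order $(\log k)/k$ would contribute as much as the terms studied below. The lower bounds use only strict Pareto parents, so they also hold for every class containing $\mathcal F$.

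A standard exponential variable conditioned to lie in $(0,s)$ has mean and variance
$$\mu(s)=1-\frac{s}{e^s-1},\qquad \delta(s)=\mu(s)-s\mu'(s)=1-\Big(\frac{s/2}{\sinh(s/2)}\Big)^2,$$
with $\mu(\infty)=\delta(\infty)=1$. Define
$$\sigma(y)=\log\Big(1+\frac ky\Big),\qquad V(y)=\frac{k}{\delta(\sigma(y))},\qquad \Lambda=\Lambda(d)=\sigma(1+d).$$
Then $V(d)/k^2$ is the asymptotic relative variance $1/(k\delta_\kappa)$ of Beirlant et al. (2016), with $\kappa=k/d$. We define the deficiency of $\hat\alpha$ and its maximum over parents by
$$\Delta(\hat\alpha)=k^2\,\mathbb E\min\{1,(\hat\alpha/\alpha-1)^2\}-V(d),\qquad \Delta^*(\hat\alpha,d)=\sup_{F_W\in\mathcal F}\Delta(\hat\alpha).$$

The natural reference is the oracle $\hat\alpha^O$, which knows $T$ and solves (1) with $M$ replaced by $\log(T/X_{n-k,n})$. It equals $1/H$ when $T=\infty$, and we show that its deficiency is bounded. In particular, for an untruncated strict Pareto parent, an estimator with deficiency $\Delta=O(\log^2k)$ is as accurate as Hill's estimator based on $k-\Delta+O(1)$ order statistics.

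## 3 Estimation of the index and testing for truncation

Equation (1) can be written as
$$\frac1{\hat\alpha^T}=H+\frac Mk\,\hat Y,\qquad \hat Y=\frac{k}{e^{\hat\alpha^TM}-1}.$$
Here $\hat Y=1+(n+1)\hat D_T$, where $\hat D_T$ is the odds estimator of Beirlant et al. (2016). For a bounded function $\chi$, define
$$\frac1{\hat\alpha^\chi}=H+\frac Mk\{\hat Y-\chi(\hat Y)\}.\tag{3}$$
Whenever a defining equation has no positive solution, we use $1/H$ instead.

The choice $\chi=0$ gives $\hat\alpha^T$. The choice $\chi(y)=\min(y,a)$ gives the *soft threshold estimator*
$$\frac1{\hat\alpha^{(a)}}=H+\frac Mk(\hat Y-a)_+ .\tag{4}$$
For $a=1$ the correction to $H$ is $M(n+1)\max\{\hat D_T,0\}/k$.

Aban et al. (2006) reject $T=\infty$ at asymptotic level $e^{-a}$ when $T_A=ke^{-M/H}>a$. With $\hat t=\hat\alpha^TM$, equation (1) gives $M/H=\hat t/\mu(\hat t)$, which increases with $\hat t$. Hence, when (1) has a root, $\hat Y>a$ is equivalent to $T_A>a_k$, where $a_k=k\exp\{-\sigma(a)/\mu(\sigma(a))\}\to a$.

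Thus $\hat\alpha^{(a)}$ equals Hill's estimator while this test accepts, and leaves it continuously once the test rejects. The obvious alternative is to switch to $\hat\alpha^T$ on rejection. This *pretest estimator* $\hat\alpha^{P,a}$ corresponds to $\chi(y)=y\mathbf 1\{y\le a\}$.

## 4 Asymptotics of estimators and lower bounds

Let $E$ denote a standard exponential variable. We call $\chi$ *regular* if $x\mapsto\chi(e^x)$ is continuous, is twice continuously differentiable except possibly at one point $\log a$ with $a\le C_0$, and is bounded in absolute value by $C_0$ together with its first two derivatives. The function may depend on $k$, but $C_0$ may not.

**Theorem 1.** *The following statements hold uniformly over $F_W\in\mathcal F$.*

*(a) Uniformly over $0\le d\le Kk$, $\Delta(\hat\alpha^O)=O(1)$.*

*(b) If $\chi$ is regular then, uniformly over $0\le d\le Kk$,*
$$\Delta(\hat\alpha^\chi)=r_\chi(d)\Lambda^2+O(\Lambda),$$
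*where*
$$r_\chi(d)=1+\mathbb E\big[\{1-\chi(d+E)\}^2-2(d+E)\chi'(d+E)\big].$$
*For $\hat\alpha^T$ this coefficient equals $2$. For $\hat\alpha^{(a)}$ it equals*
$$r_a(d)=\begin{cases}d^2-2d+2e^{d-a},&d\le a,\\ 1+(a-1)^2,&d\ge a.\end{cases}$$

*(c) For fixed $0\le d<a$,*
$$\Delta(\hat\alpha^{P,a})/\log^2k\to d^2-2d+(a^2+2a+2)e^{d-a}.$$

**Remark 1.** Under light truncation $\Lambda\to\infty$. Since $r_1\le1$, the estimator $\hat\alpha^{(1)}$ then has asymptotically at most half the deficiency of $\hat\alpha^T$. Under rough truncation both deficiencies are bounded, and Theorem 1 does not rank them.

The next theorem shows that the estimators (4) with $a\ge1$ describe the whole optimal trade-off. We call an estimator *equivariant* if replacing the data $X_i$ by $cX_i^\gamma$, with $c,\gamma>0$, divides it by $\gamma$. All the estimators in Section 3 have this property.

**Theorem 2.** *In the model of Section 2, fix $a\ge1$.*

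*(a) Every sequence of estimators with*
$$\limsup\frac{\Delta^*(\hat\alpha,0)}{\log^2k}\le2e^{-a}\tag{5}$$
*satisfies*
$$\liminf\ \sup_{0\le d\le Kk}\frac{\Delta^*(\hat\alpha,d)}{\log^2k}\ge1+(a-1)^2.\tag{6}$$
*For $a=1$, (6) holds without assuming (5).*

*(b) For $\hat\alpha^{(a)}$, the sequences in (5) and (6) converge to the respective right-hand sides.*

*(c) Suppose that $\hat\alpha$ is equivariant, satisfies (5), and attains the bound in (6) as a limit. Then, for an untruncated strict Pareto parent,*
$$\hat\alpha-\hat\alpha^{(a)}=o_p\big((\log k)/k\big).$$

**Remark 2.** By (a), if $\Delta^*(\hat\alpha,0)=o(\log^2k)$, then the worst-case deficiency is of larger order than $\log^2k$. The table gives the limiting deficiencies in units of $\log^2k$.

| Estimator | No truncation | Worst case |
|---|---|---|
| $\hat\alpha^T$ | $2$ | $2$ |
| Pretest at level 5% | $0.85$ | at least $19.9$ |
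| $\hat\alpha^{(1)}$ | $2/e\approx0.74$ | $1$ |
| $\hat\alpha^{(2)}$ | $2/e^2\approx0.27$ | $2$ |
| $\hat\alpha^{(a)}$ at level 5% | $0.10$ | $4.98$ |

In the limit, the 5% pretest is worse than $\hat\alpha^{(1)}$ even when there is no truncation.

**Theorem 3.** *Consider the model of Section 2.*

*(a) Let $d_k\to\infty$, $d_k/k\to0$ and $h>0$. Every sequence of estimators satisfies*
$$\liminf\ \sup_{|\log(d/d_k)|\le h}\frac{\Delta^*(\hat\alpha,d)}{\log^2(k/d_k)}\ge1-\frac{\pi^2}{h^2}.$$

*(b) Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Then*
$$\inf_{\hat\alpha}\ \sup_{0\le d\le Kk}\Delta^*(\hat\alpha,d)=\log^2k-\big(2^{4/3}\zeta+o(1)\big)\log^{4/3}k .$$

**Remark 3.** In (a) the expression tends to $1$ for $\hat\alpha^{(1)}$ and to $2$ for $\hat\alpha^T$. Letting $h\to\infty$ shows that $\hat\alpha^{(1)}$ is locally minimax at each of these truncation levels.

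Part (b) also shows that the limit $1$ is approached slowly: the second term exceeds the first until $k$ is of the order of $10^6$. These expansions should not be used as numerical approximations at moderate $k$.

## 5 Conclusion

For tails satisfying (2) with $nD_T=O(k)$, estimators based on $k+1$ top order statistics, and capped squared relative error, we have shown the following.

- The equivalence of $\hat\alpha^T$ and Hill's estimator at $T=\infty$ hides a loss of asymptotically $2\log^2k$ order statistics.
- The worst-case deficiency of $\hat\alpha^T$ can be halved. Any further gain is of lower order, and its exact size is $(2^{4/3}\zeta+o(1))\log^{4/3}k$.
- Soft thresholding at the critical value of the test of Aban et al. (2006), at any fixed level up to $1/e$, gives an asymptotically optimal compromise. Switching estimators on rejection does not.

## Supplementary material: Proofs

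Write $L=\log k$ and take $k$ large. Constants may depend on $K,B,\alpha_1,\alpha_2,C_0$ and on quantities declared fixed. We repeatedly use that $\delta$ is positive and increasing, and that $1-\mu$, $1-\delta$ and their derivatives decay exponentially. Note also that $\Lambda$ is bounded away from zero.

### Proof of Theorem 1

Let $U_{1,n}\le\dots\le U_{n,n}$ be uniform order statistics, and represent the data as
$$X_{n-j+1,n}=U_W\big(1/\{F_W(T)(D_T+U_{j,n})\}\big).$$
Define $\omega$, $E$ and $s$ by
$$\omega=\frac nkU_{k+1,n},\qquad \frac{U_{1,n}}{U_{k+1,n}}=1-e^{-E/k},\qquad s=\log\frac{D_T+U_{k+1,n}}{D_T+U_{1,n}}.$$
Then $E$ is standard exponential and independent of $\omega$, and
$$s=\sigma(Y),\qquad Y=\frac d\omega e^{E/k}+k(e^{E/k}-1).\tag{S1}$$
Since $k+Y=(k+d/\omega)e^{E/k}$ and $\sigma'(y)=-1/\{y(1+y/k)\}$, the conditional density of $s$ given $\omega$, at the point $\sigma(y)$, is
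$$y\Big(\frac{k+d/\omega}{k+y}\Big)^k\mathbf 1\{y>d/\omega\}.\tag{S2}$$

Given $(\omega,E)$, the variables $\log\{(D_T+U_{k+1,n})/(D_T+U_{j,n})\}$, $2\le j\le k$, are the ordered values of $k-1$ independent standard exponentials conditioned to lie in $(0,s)$. If $\omega<2$, then by (2) each differs by $O(1/k)$ from $\alpha\log(X_{n-j+1,n}/X_{n-k,n})$, and
$$t:=\alpha M=s+O(1/k).$$
These errors vanish for strict Pareto parents.

Let
$$G=\{|\log\omega|\le k^{-1/3},\ k^{-3}\le E\le3L\}.$$
Bernstein's inequality for the binomial distribution gives $\mathbb P(G^c)=O(k^{-3})$. Put $Y_0=d+E$ and $s_0=\log\{1+1/(2K)\}$. From $d/\omega+E\le Y\le(d/\omega+E)e^{E/k}$ we obtain, on $G$,
$$|\log(Y/Y_0)|\le2k^{-1/3},\qquad s_0\le s\le5L,\qquad |s-\Lambda|\le|\log E|+1.\tag{S3}$$
For the last bound, $\sigma$ is 1-Lipschitz in $\log y$, and $(d+E)/(d+1)$ lies between $E$ and $1$. It follows that
$$\mathbb E\big[(1+E)(s+|s^2-\Lambda^2|);G\big]=O(\Lambda).\tag{S4}$$

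We need two propositions. The first measures the information lost because the observed range is shorter than the true one.

**Proposition 1.** *Uniformly over $0\le d\le Kk$,*
$$\mathbb E[V(d/\omega);G]=V(d)+O(1),\qquad \mathbb E[V(Y);G]=V(d)+\Lambda^2+O(\Lambda).$$

**Proof.** The function $\omega\mapsto V(d/\omega)/k$ has uniformly bounded first and second derivatives on $[1/2,2]$. The beta moments give $\mathbb E(\omega-1)=O(1/k)$ and $\mathbb E(\omega-1)^2=O(1/k)$. By Cauchy–Schwarz these bounds remain true after restriction to $G$. Taylor's formula gives the first assertion.

For $0<y\le2Kk$, writing $\sigma=\sigma(y)$, we have $\delta(\sigma)=1-(y/k)(1+y/k)\sigma^2$. Hence
$$V'(y)=\frac{(1+2y/k)\sigma^2-2\sigma}{\delta(\sigma)^2}=\sigma^2+O(\sigma).$$
If $y=d/\omega+\theta(Y-d/\omega)$ with $0<\theta<1$, then $\theta Y\le y\le Y$, so that $|\sigma(y)-s|\le|\log\theta|$. Integrating over $\theta$ and using (S1), we find on $G$
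$$V(Y)-V(d/\omega)=E\,(1+d/k)\{1+O(k^{-1/3})\}\{s^2+O(s)\}.$$
Now apply (S4) and $d\Lambda^2/k=O(1)$. ∎

**Proposition 2.** *Given $(\omega,E)$ in $G$, there is an event of conditional probability $1-O(k^{-3})$ on which (1) has a unique root, $\varepsilon:=\hat\alpha^T/\alpha-1=O(k^{-1/3})$, and*
$$\log(\hat Y/Y)=-s\varepsilon+O(|\varepsilon|+1/k).\tag{S5}$$
*Let $\mathbb E'$ denote conditional expectation restricted to this event. Then $\mathbb E'|\varepsilon|^p=O(k^{-p/2})$ for each fixed $p>0$, and*
$$k\,\mathbb E'\varepsilon=-s+O(1),\qquad k^2\,\mathbb E'\varepsilon^2=V(Y)+s^2+O(s).\tag{S6}$$

**Proof.** Put $x=\alpha H-\mu(t)$. Conditionally, $k\alpha H-t$ is a sum of $k-1$ i.i.d. variables with mean $\mu(s)+O(1/k)$, variance $\delta(s)+O(1/k)$, and uniformly bounded moments of each order. Thus $x$ has mean $s/k+O(1/k)$, variance $\delta(s)/k+O(k^{-2})$, third central moment $O(k^{-2})$, and $p$th absolute moment $O(k^{-p/2})$.

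Take the event $\{|x|\le k^{-1/3}\}$. Its complement has conditional probability smaller than any fixed power of $1/k$. Therefore
$$\mathbb E'x=\frac{s+O(1)}k,\qquad \mathbb E'x^2=\frac{\delta(s)}k+\frac{s^2+O(s)}{k^2},$$
and $\mathbb E'x^3=O(s/k^2)$, $\mathbb E'x^4=O(k^{-2})$.

Equation (1) reads
$$x=\frac{\mu(t(1+\varepsilon))}{1+\varepsilon}-\mu(t).$$
The right side has derivative $-\delta(t(1+\varepsilon))/(1+\varepsilon)^2<0$ in $\varepsilon$. For $t\ge s_0/2$ and $|\varepsilon|\le1/2$, this derivative is bounded away from zero and the next two derivatives are bounded. So on our event the root exists, is unique, and satisfies
$$\varepsilon=-x/\delta(t)+c(t)x^2+O(|x|^3)\tag{S7}$$
with $c$ bounded. The moment statements follow, because $\delta(t)=\delta(s)+O(1/k)$ and $s^2\{1-\delta(s)\}=O(1)$.

Finally, $\log\hat Y=\log k-\hat t-\log(1-e^{-\hat t})$ with $\hat t=t(1+\varepsilon)$, and the same formula links $Y$ to $s$. The derivative of $\log(1-e^{-t})$ decays exponentially, which gives (S5). ∎

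**Proof of Theorem 1 (continued).** (a) Condition only on $\omega$, with $|\log\omega|\le k^{-1/3}$. Then $\alpha H$ is a mean of $k$ i.i.d. variables, each within $O(1/k)$ of an exponential truncated at $\sigma(d/\omega)$. Also $\alpha\log(T/X_{n-k,n})=\sigma(d/\omega)+O(1/k)$, both sides being infinite if $d=0$. Repeat the moment calculation in Proposition 2 with these two quantities in place of $s$ and $t$. Now $x$ has mean $O(1/k)$, so $k^2$ times the conditional risk is $V(d/\omega)+O(1)$. Proposition 1 gives the result.

(b) By (3), $\hat\alpha^\chi=\hat\alpha^T/\{1-\hat t\chi(\hat Y)/k\}$. For any bounded $\chi$, on the event of Proposition 2,
$$k(\hat\alpha^\chi/\alpha-1)=k\varepsilon+s\chi(\hat Y)+O(s|\varepsilon|+s^2/k).$$
The cap in the loss is inactive there, and the exceptional events contribute $O(1/k)$ to $\Delta$. Squaring and using (S6),
$$\begin{aligned}k^2\,\mathbb E'(\hat\alpha^\chi/\alpha-1)^2={}&V(Y)+s^2\{1-2\chi(Y)+\mathbb E'\chi(\hat Y)^2\}\\&+2sk\,\mathbb E'\big[\varepsilon\{\chi(\hat Y)-\chi(Y)\}\big]+O(s).\end{aligned}\tag{S8}$$

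Now let $\chi$ be regular. By (S3) and (S5), both $\log Y$ and $\log\hat Y$ are within $k^{-1/4}$ of $\log Y_0$. The event $\{|\log(Y_0/a)|\le k^{-1/4}\}$ has probability $O(k^{-1/4})$. On it, the second and third terms of (S8) are $O(L^2)$, since $\chi$ is bounded and Lipschitz in $\log y$. Their contribution from this event is therefore $O(1)$.

Off this event, $Y_0$, $Y$ and $\hat Y$ lie on the same side of $a$, and
$$\chi(\hat Y)-\chi(Y)=-Y\chi'(Y)s\varepsilon+O(|\varepsilon|+1/k+s^2\varepsilon^2).$$
By (S6), $s^2k\,\mathbb E'\varepsilon^2=s^2+O(1)$. So the right side of (S8) equals
$$V(Y)+s^2\big[\{1-\chi(Y_0)\}^2-2Y_0\chi'(Y_0)\big]+O(s).$$
The bracket is bounded, and Proposition 1 with (S4) gives the expansion.

For $\chi(y)=\min(y,a)$, the bracket equals $y^2-4y+1$ below $a$ and $(a-1)^2$ above $a$. A primitive of $(y^2-4y+1)e^{-y}$ is $-(y^2-2y-1)e^{-y}$, which gives $r_a$.

(c) Here $\chi(y)=\min(y,a)-a\mathbf 1\{y>a\}$. The second term of (S8) is handled as in (b). Its expectation exceeds that for $\hat\alpha^{(a)}$ by $[\{1-(a-1)^2\}e^{d-a}+o(1)]L^2$. The third term is linear in $\chi$, and the jump adds $-2as\sqrt k\,g$ to it, where
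$$g=\mathbb E'\big[\sqrt k\,\varepsilon\,(\mathbf 1\{\hat Y>a\}-\mathbf 1\{Y>a\})\big].$$

Put $v=\sqrt k\{s/\sigma(a)-1\}$. The two indicators are those of $t(1+\varepsilon)<\sigma(a)$ and $v<0$. They can differ only if $|\log(Y/a)|\le2k^{-1/4}$ and $|v|\le C(1+\sqrt k|\varepsilon|)$. The moment bounds therefore give $|g|\le C/(1+v^2)$.

For fixed $v$, (S7), Lyapunov's central limit theorem and uniform integrability give
$$g\to\mathbb E[N\mathbf 1\{N<-v\}]=-\varphi(v),$$
where $N$ is standard normal with density $\varphi$. This holds along any sequence of parents in $\mathcal F$ and values of $\omega$ allowed by $G$. By (S2), where $g$ can be nonzero the conditional density of $v$ is uniformly $\{ae^{d-a}+o(1)\}L/\sqrt k$, and $s\sim L$. Dominated convergence shows that the jump contributes $\{2a^2e^{d-a}+o(1)\}L^2$. Adding both contributions to $r_a(d)L^2$ proves (c). ∎

### Proof of Theorem 2

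We first derive a Bayes bound, which also serves for Theorem 3. Shrinking the interval, assume $\alpha_2\le2\alpha_1$. Projecting an estimator onto $[\alpha_1,\alpha_2]$ does not increase its loss and makes the cap inactive.

Take strict Pareto parents with three independent priors:

- $\alpha$ has a fixed squared cosine density $\lambda$ on $[\alpha_1,\alpha_2]$, vanishing at the endpoints;
- $d$ has a law $\Pi$ on $[0,Kk]$;
- $\log\tau$ is uniform on a long interval.

The variable $\log X_{n-k,n}-\log\tau$ does not involve $\tau$. For each $k$, we can therefore choose the last interval so long that replacing $\log X_{n-k,n}$ by $\log\tau$ changes its joint law with $\alpha$, $d$ and the log-excesses by at most $k^{-2}$ in total variation. After this replacement the threshold is only an independent randomization. Up to $O(1)$ in the average deficiency $\bar\Delta$, it thus suffices to treat estimators based on the log-excesses $\log(X_{n-j+1,n}/X_{n-k,n})$, $j\le k$.

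Put $A(s)=1/\delta(\max\{s,s_0\})$. For a locally absolutely continuous density $w$ on $(0,\infty)$, let
$$\mathcal I(w)=\int_{w>0}\Big\{\frac{s\,(Aw)'(s)}{w(s)}\Big\}^2w(s)\,ds.$$
Since $sA'(s)$ and $s\{A(s)-1\}$ are bounded,
$$s(Aw)'/w=\{s+O(1)\}\,w'/w+O(1).\tag{S9}$$

**Proposition 3.** *Let $\alpha\sim\lambda$ and $s\sim w$ be independent. Suppose we observe $M=s/\alpha$ and $k-1$ conditionally independent variables $Z_j$ with density $\alpha e^{-\alpha z}/(1-e^{-\alpha M})$ on $(0,M)$. Every estimator with values in $[\alpha_1,\alpha_2]$ satisfies*
$$k^2\,\mathbb E(\hat\alpha/\alpha-1)^2\ge k\,\mathbb EA(s)-\mathcal I(w)-C,$$
*where $C$ does not depend on $w$.*

**Proof.** Assume $\mathcal I(w)<\infty$. The joint density of $\alpha$ and the observations is
$$f=\alpha\lambda(\alpha)\,w(\alpha M)\prod_j\frac{\alpha e^{-\alpha Z_j}}{1-e^{-\alpha M}}.$$
Define
$$\Psi=\frac{\alpha\,\partial_\alpha\{A(\alpha M)f\}}{f}=A(s)\sum_j\{\mu(s)-\alpha Z_j\}+\frac{s(Aw)'(s)}{w(s)}+A(s)\frac{(\alpha\lambda)'}{\lambda}.$$
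The first term is centred given $(\alpha,s)$, and the third is centred given $s$. So the three terms are orthogonal. Since $A\delta\le1$ and $A$ is bounded,
$$\mathbb E\Psi^2\le k\,\mathbb EA+\mathcal I(w)+C.$$
Integration by parts in $\alpha$ gives
$$\mathbb E[(\hat\alpha/\alpha-1)\Psi]=\int(\hat\alpha-\alpha)\,\partial_\alpha(Af)=\mathbb EA.$$
The claim follows from $\mathbb E\{k(\hat\alpha/\alpha-1)-\Psi\}^2\ge0$. ∎

We apply Proposition 3 conditionally on $\omega$, or conditionally on $(\omega,E)$, with $w$ the conditional density of $s$ under $\Pi$. Let $G_1=\{|\log\omega|\le k^{-1/3}\}$ in the first case and $G_1=G$ in the second. We have $A>0$ everywhere and $kA(s)=V(Y)$ on $G$. Integrating over $G_1$ and using Proposition 1 gives
$$\bar\Delta\ge\int(\Lambda^2-C\Lambda)\,d\Pi-\mathbb E[\mathcal I(w);G_1].\tag{S10}$$

**Proof of Theorem 2 (continued).** (a) Fix $R>a>1$. Define
$$h_R(y)=\min\{1,\max(a/y,\,ay/R^2)\},\qquad m_R(y)=c_R\exp\Big(-\int_0^yh_R\Big),$$
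where $c_R$ makes $m_R$ a probability density on $(0,\infty)$. Let $\Pi$ have an atom $c_R$ at zero and density $p=(1-h_R)m_R$ elsewhere. This is a probability law, because $\int h_Rm_R=c_R$. The density $p$ is continuous and supported in $[a,R^2/a]$. Since $(e^ym_R)'=e^yp$,
$$m_R(y)=e^{-y}\Big\{c_R+\int_0^ye^xp(x)\,dx\Big\}.$$

Condition on $\omega$, and write $p_\omega(y)=\omega p(\omega y)$. By (S2), $w(\sigma(y))=y\tilde m(y)$, where
$$\tilde m(y)=(1+y/k)^{-k}\Big\{c_R+\int_0^y(1+x/k)^kp_\omega(x)\,dx\Big\}.$$
The density of $Y$ is $\tilde m(y)/(1+y/k)$. Differentiation gives
$$\frac{w'}{w}(\sigma(y))=y-\Big(1+\frac yk\Big)\Big\{1+\frac{y\,p_\omega(y)}{\tilde m(y)}\Big\}.$$
As $k\to\infty$ and $\omega\to1$, we have $\tilde m\to m_R$, and this expression tends to $yh_R(y)-1$.

The function $\tilde m$ is bounded below on the support of $p_\omega$, so $|w'/w|\le C(1+y)$. Moreover $\tilde m(y)\le C(1+y/8)^{-8}$, and $\sigma(y)/L$ tends to $1$ and is at most $2+|\log y|$. By (S9) and dominated convergence, uniformly on $G_1$,
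$$\mathcal I(w)/L^2\to I_R:=\int_0^\infty\{1-yh_R(y)\}^2m_R(y)\,dy.$$
Since $\Lambda\sim L$ on the support of $\Pi$, (S10) yields
$$c_R\,\Delta^*(\hat\alpha,0)+(1-c_R)\sup_d\Delta^*(\hat\alpha,d)\ge\{1-I_R-o(1)\}L^2.\tag{S11}$$

Now let $R\to\infty$. On $(0,R)$, $m_R/c_R$ equals $e^{-y}$ below $a$ and $e^{-a}(a/y)^a$ above $a$. For $y=Rx$ with $x\ge1$, we have
$$yh_R(y)\le ax^2,\qquad m_R(y)/c_R\le(a/R)^ae^{-a(x-1)}.$$
So $(R,\infty)$ contributes $O(R^{1-a})$ to both $1/c_R$ and $I_R/c_R$. Direct integration then gives
$$c_R\to c=\Big(1+\frac{e^{-a}}{a-1}\Big)^{-1},\qquad I_R\to I=c\{1-(a+1)e^{-a}\}.$$
Using $ce^{-a}=(1-c)(a-1)$, we obtain
$$1-I=c\cdot2e^{-a}+(1-c)\{1+(a-1)^2\}.$$
Together with (S11), this shows that (5) implies (6) for $a>1$. Without (5), (S11) still bounds the left side of (6) below by $1-I$. This tends to $1$ as $a\downarrow1$, which settles the case $a=1$.

(b) The function $r_a$ is convex on $[0,a]$ and constant afterwards, and $r_a(0)=2e^{-a}<r_a(a)$. Also $\Lambda\le\log(1+k)$, with $\Lambda\sim L$ for fixed $d$. The claim follows from Theorem 1(b).

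(c) Suppose the assertion fails. Then, for some $\eta>0$ and along a subsequence,
$$\mathbb P\big(|\hat\alpha-\hat\alpha^{(a)}|/\alpha>\eta L/k\big)>\eta$$
at $d=0$. By equivariance this probability is the same for all strict Pareto parents.

Project both estimators onto $[\alpha_1,\alpha_2]$ and average them. Consider strict Pareto parents with $\alpha$ in a nondegenerate compact subinterval of $(\alpha_1,\alpha_2)$. Since $\hat\alpha^{(a)}$ is consistent, the displayed probability is still at least $\eta-o(1)$ after projection. For the two relative errors $e_1,e_2$,
$$\Big(\frac{e_1+e_2}2\Big)^2=\frac{e_1^2+e_2^2}2-\frac{(e_1-e_2)^2}4.$$
The average therefore has deficiency at most $\{2e^{-a}-\eta^3/4+o(1)\}L^2$ at $d=0$, and at most $\{1+(a-1)^2+o(1)\}L^2$ for all $d$. The proof of (a) applies to these parents and along the subsequence. With a slightly larger value of $a$ it gives a contradiction. ∎

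### Proof of Theorem 3

*Lower bounds.* Let $x=\log d$ have prior density $u^2$, where $u$ is Lipschitz and supported in $[\log d_-,\log d_+]$. Suppose that
$$\gamma=1/d_-+d_+/k\to0,$$
and put $\bar\Lambda=\Lambda(d_-)$, which tends to infinity.

Condition on $(\omega,E)$ in $G$. By (S1), $Y=c_1e^x+c_2$ with $1/2\le c_1\le2$ and $0\le c_2\le2E$. Denoting derivatives in $x$ by dots,
$$\dot s=-\frac{k}{k+Y}\,\frac{c_1e^x}{Y},\qquad \frac{\ddot s}{\dot s}=\frac{c_2}Y-\frac{c_1e^x}{k+Y}.$$
Hence
$$1/|\dot s|\le1+C\gamma(1+E),\qquad |\ddot s/\dot s|\le4\gamma(1+E),\qquad s\le\bar\Lambda+2.$$
The conditional density of $s$ is $w=u^2/|\dot s|$, so $w'/w=(2u'/u-\ddot s/\dot s)/\dot s$. By (S9) and Minkowski's inequality,
$$\mathcal I(w)^{1/2}\le(\bar\Lambda+C)\{1+C\gamma(1+E)\}\{2\|u'\|_2+4\gamma(1+E)\}+C.$$
Applying Minkowski's inequality again, now over $E$, and inserting the result in (S10), we get
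$$\bar\Delta\ge\int\Lambda(e^x)^2u(x)^2dx-\big\{(2+o(1))\bar\Lambda\|u'\|_2+C\gamma\bar\Lambda+C\big\}^2-C\bar\Lambda.\tag{S12}$$

For (a), take $u(x)=h^{-1/2}\cos\{\pi(x-\log d_k)/(2h)\}$ on $|x-\log d_k|\le h$. Then $4\|u'\|_2^2=\pi^2/h^2$, and $\Lambda=\log(k/d_k)+O(1)$ on the support. So (S12) gives (a).

For (b), fix $u_0\in C_c^\infty(0,\infty)$ with $\|u_0\|_2=1$, and take $u(x)=L^{-1/6}u_0(L^{-1/3}x)$. Then $\gamma L\to0$, $\bar\Lambda\sim L$, and $\Lambda(e^x)^2=L^2-2Lx+O(L)$ on the support. Thus
$$\bar\Delta\ge L^2-L^{4/3}\Big\{\int_0^\infty(2xu_0^2+4u_0'^2)\,dx+o(1)\Big\}.$$
The function $\mathrm{Ai}(2^{-1/3}x-\zeta)$ vanishes at zero, decays rapidly, and solves $-4u''+2xu=2^{4/3}\zeta u$. After normalization it gives the integral the value $2^{4/3}\zeta$. Cutting off and smoothing produces admissible functions $u_0$ approaching this value. This proves the lower bound in (b).

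*Upper bound.* Fix $0<z_0<\zeta$, and put
$$\theta=(2L)^{-1/3},\qquad \nu=4\theta^2z_0=2^{4/3}z_0L^{-2/3}.$$
For $0\le x\le2L$ define
$$\phi(x)=2\theta\,\frac{\mathrm{Ai}'(\theta x-z_0)}{\mathrm{Ai}(\theta x-z_0)}.$$
The Airy equation $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ gives
$$\phi^2+2\phi'=2x/L-\nu.\tag{S13}$$
On $[-z_0,\infty)$ we have $|\mathrm{Ai}'(z)/\mathrm{Ai}(z)|\le C(1+|z|)^{1/2}$. Hence $\phi$ is bounded uniformly in $k$, and $\phi(0)=O(\theta)$. By (S13), $\phi'$ and $\phi''$ are also uniformly bounded. Extend $\phi$ to a $C^2$ function on $[0,\infty)$ with such bounds. Then
$$\chi(y)=\min(y,1)-\phi(\log_+y)$$
is regular.

For $y\le k^2$, (S13) gives
$$\{1-\chi(y)\}^2-2y\chi'(y)=\frac{2\log_+y}{L}-\nu+\{y^2-4y+1+O(\theta)\}\mathbf 1\{y<1\}.$$
We take expectations at $y=d+E$. The event $d+E>k^2$ has exponentially small probability. The last term vanishes if $d\ge1$. If $d<1$, convexity of $r_1$ gives
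$$\mathbb E\big[\{(d+E)^2-4(d+E)+1\}\mathbf 1\{d+E<1\}\big]=r_1(d)-1\le-(1-2/e)(1-d),$$
while $\mathbb P(d+E<1)\le1-d$. So the last term has nonpositive expectation for large $k$.

Put $z=\log(1+d)/L$. Since $\log_+(d+E)\le\log(1+d)+E$, we conclude that
$$r_\chi(d)\le1+2z-\nu+O(1/L).$$
If $z>1$, then $\Lambda$ and $\Delta$ are bounded. If $z\le1$, then $\Lambda=L(1-z)+O(1)$ and
$$(1-z)^2(1+2z-\nu)\le1-z^2-\nu+2\nu z\le1-\nu+\nu^2.$$
Theorem 1(b) now gives
$$\sup_{0\le d\le Kk}\Delta^*(\hat\alpha^\chi,d)\le L^2-2^{4/3}z_0L^{4/3}+O(L).$$
Letting $z_0\uparrow\zeta$ completes the proof. ∎
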